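# Convergence of a Normed Eigenvector Process without Moment Assumptions and a Sharp Step-Size Threshold for Online Principal Component Analysis of an Elliptical Data Stream

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monnez and Skiredj showed that a normed process of Oja's type, fed with the empirical correlation matrix of all the observations received so far, converges almost surely when the data have fourth moments. We determine how far this assumption can be lowered. Suppose that the start is random and that the expected correlation matrices have asymptotically fixed eigenvectors and separated eigenvalues. Then no moment is needed if the steps have infinite sum and satisfy $a_n=o(1/(n\log\log n))$, and this order cannot be improved. More precisely, for elliptical data with infinite variance, in dimension at least 3 and with $na_n$ monotone, the process converges if and only if $na_n\log\Lambda_n^*\to0$. Up to constants, $\Lambda_n^*$ is the expected number of observations, among the first $n$, whose squared radius exceeds the sum of the previous ones. The same criterion holds when the empirical covariance is divided by its trace. The process then recovers the axes of a scatter matrix with simple eigenvalues, whatever the radial law. For Student data with two degrees of freedom and $a_n=1/(n\log\log n)$, it converges, while batch PCA and the two other processes of Monnez and Skiredj diverge almost surely.

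**Keywords:** Data Stream, Heavy Tails, Online Estimation, Principal Component Analysis, Stochastic Approximation.

## 1 Introduction

An online principal component analysis (PCA) that uses all past observations is usually seen as an inexpensive way to follow batch PCA. We show that it can also converge on streams where batch PCA does not, and we find the step sizes for which this happens.

We begin with notation. Vectors of $\mathbb R^p$, $p\ge2$, carry the Euclidean norm, matrices carry the spectral norm, and $x'$ is the transpose of $x$. Let $\mathcal J$ be a partition of $\{1,\dots,p\}$. For $J\in\mathcal J$, write $z_J=(z^j)_{j\in J}$ and $\operatorname{tr}_JS=\sum_{j\in J}S_{jj}$. For a non-negative symmetric matrix $S$, let $D(S)$ be the diagonal matrix with entry $\operatorname{tr}_JS$ at each $j\in J$, and set
$$\Phi(S)=D(S)^{-1/2}\,S\,D(S)^{-1/2},\qquad 0^{-1/2}=0 .$$
Thus $\|\Phi(S)\|\le p$. The partition into singletons gives the *normed metric*, for which $\Phi(S)$ is the correlation matrix of $S$. The partition with a single group gives the *trace metric*, for which $\Phi(S)=S/\operatorname{tr}S$.

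Let $Z_1,Z_2,\dots$ be i.i.d. copies of $Z$, one per step. Let $\overline Z_n$ and $C_n$ be the mean and covariance matrix of the first $n$, and $M_n=D(C_n)^{-1}$ the estimated metric. We study the process
$$B_n=M_n^{1/2}C_nM_n^{1/2}=\Phi(C_n),\qquad Y^i_{n+1}=(I+a_nB_n)X^i_n,\quad i=1,\dots,r,\tag{1}$$
where $(X^1_{n+1},\dots,X^r_{n+1})$ is the Gram–Schmidt orthonormalization of $(Y^1_{n+1},\dots,Y^r_{n+1})$.

Recursions of this kind go back to Benzécri [1], Krasulina [2], and Oja and Karhunen [3]. Process (1) is the third process of Monnez and Skiredj ([4], Section 3.3; see also [5]), up to a factor $(n-1)/n$ that can be absorbed in $a_n$. Their Corollary 14 assumes fourth moments and $\sum a_n/\sqrt n<\infty$. Finite-sample analyses of Oja's algorithm [6, 7] also require a population second-moment matrix. For heavy-tailed elliptical data, the usual remedy replaces the observations by spatial signs [8, 9]. Pham, Rinaldo and Sarkar [10] obtain a streaming method with polynomial rates in this way. Our question is what the unmodified process can do. We know of no earlier result on it when the variance is infinite.

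The obstacle is classical: with infinite variance, one observation infinitely often carries a non-vanishing share of the sum of squares [11]. The process, however, averages $B_n$ over time, as in almost sure central limit theory [13]. The closest precedent for our threshold is Hörmann's study [14] of the critical averaging weights in that theory, for sums with finite variance.

The results are the following.

- Section 2 gives a sufficient condition on the steps for laws with arbitrary tails, under a gap assumption on $E[B_n]$. The main tool is a concentration inequality for weighted sums of self-normalized statistics.
- Section 3 shows that this condition is necessary for elliptical laws with infinite variance when $na_n$ is monotone ($p\ge3$ for the normed metric). No such steps give a polynomial rate of convergence.
- Section 3 also gives a lower bound for the two other processes of [4]. On Cauchy data, they diverge for all steps with infinite sum and $na_n$ monotone.

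## 2 Convergence of a normed process without moment assumptions

### 2.1 Lifetime of an observation

Let $W\ge0$ be a random variable with $P(W>0)>0$. Put $\ell(0)=0$ and, for $x>0$,
$$L(x)=E[\min(W,x)],\qquad \ell(x)=\frac{x}{L(x)}=\frac1{E[\min(1,W/x)]}.$$
Define
$$N=\ell(W),\qquad \Lambda_n(W)=E[\min(N,n)].$$
The function $\ell$ appears in the work of Erickson [12]. It is non-decreasing, and it is continuous on $(0,\infty)$ with limits $1/P(W>0)$ and $\infty$. It measures how many observations are needed to outweigh a value $x$, so we call $N$ the *lifetime* of $W$.

**Lemma 1.** *Let $W_1,W_2,\dots$ be i.i.d. copies of $W$.*

*1) $P(N>y)\le1/y$ for $y>0$. Hence $\Lambda_n(W)\le1+\log n$.*

*2) $P(W_1+\dots+W_n\ge x)\le n/\ell(x)$ for $x>0$.*

*3) If $E[W]=\infty$, then $E[N]=\infty$, that is, $\Lambda_n(W)\to\infty$.*

**Proof.** Markov's inequality applied to $\sum_k\min(W_k,x)$ gives 2). In particular $P(W\ge x)<1/y$ whenever $\ell(x)>y$. Since $\{x:\ell(x)>y\}$ is a half-line, 1) follows. For $x>y>0$,
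$$E[N1_{W>y}]\ge \frac{E[\min(W,x)1_{W>y}]}{L(x)}\ge1-\frac y{L(x)}.$$
If $E[W]=\infty$, letting $x\to\infty$ gives $E[N1_{W>y}]\ge1$ for every $y$, which proves 3). ■

The following interpretation is not used in the proofs. The number $\nu(x)$ of terms needed for $W_1+W_2+\cdots$ to reach $x$ has mean at most $2\ell(x)$, by Wald's identity. With 2), this places $E[\min(\nu(x),n)]$ between $\frac14\min(\ell(x),n)$ and $2\min(\ell(x),n)$. Hence the expected number of $k\le n$ with $W_k>W_1+\dots+W_{k-1}$ lies between $\Lambda_n(W)/4$ and $2\Lambda_n(W)$.

### 2.2 Theorem of almost sure convergence

We use the following assumptions.

(H1) The steps are deterministic, with $a_n>0$, $a_n\to0$ and $\sum a_n=\infty$.

(H2) $(X_1^1,\dots,X_1^r)$ is the orthonormalization of an absolutely continuous $r$-tuple of vectors, independent of the data.

(H3) No component of $Z$ is almost surely (a.s.) constant.

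(H4) There are an orthonormal basis $V_1,\dots,V_p$, a number $\gamma>0$ and matrices $\overline B_n$ with $\overline B_nV_j=\lambda_{n,j}V_j$, such that $E[B_n]-\overline B_n\to0$ and $\lambda_{n,i}-\lambda_{n,j}\ge\gamma$ for $i\le r$, $j>i$.

Since $B_n$ is bounded, H4 makes sense for every law. It holds in particular if $E[B_n]$ tends to a matrix whose $r$ largest eigenvalues are simple.

Fix a centre $\theta$, with $\theta_J=E[Z_J]$ if $E\|Z_J\|^2<\infty$ and $\theta_J$ arbitrary otherwise. Set
$$W_J=\|Z_J-\theta_J\|^2,\qquad\Lambda_n=\sum_{J\in\mathcal J}\Lambda_n(W_J),\qquad S_n=\sum_{k=1}^n(Z_k-\theta)(Z_k-\theta)'.$$

**Theorem 2.** *Suppose H1–H4 hold. If $E\|Z\|^2<\infty$, or if*
$$na_n\log\Lambda_n\longrightarrow0,\tag{2}$$
*then a.s. $X_n^i$ converges to $V_i$ or $-V_i$ for $i=1,\dots,r$. In particular, this conclusion holds with no moment assumption if $a_n=o(1/(n\log\log n))$.*

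The proof rests on three lemmas. Let $t_n=a_1+\dots+a_{n-1}$ and, for an integer $q\ge1$, define the windows
$$\mathcal I_k^q=\{n:\ k/q\le t_n<(k+1)/q\},\qquad k\ge0.$$
Under H1, the sum of the steps over $\mathcal I_k^q$ tends to $1/q$.

The first lemma is deterministic. It combines the averaging condition of Kushner and Clark [15], the robustness of exponential dichotomies [16], and the exterior algebra argument of [4].

**Lemma 3.** *Suppose H1 holds. Let $(B_n)$ be a bounded sequence of non-negative symmetric matrices, and $(\overline B_n)$ a bounded sequence with eigenvectors and gaps as in H4. Suppose that, for every $q$,*
$$\sum_{n\in\mathcal I_k^q}a_n(B_n-\overline B_n)\longrightarrow0\qquad(k\to\infty).\tag{3}$$
*Then, for Lebesgue-almost every initial $r$-tuple, $X_n^i$ converges to $V_i$ or $-V_i$ for $i\le r$.*

**Proof.** Over an interval of indices whose steps sum to at most $2/q$, the ordered product of the $I+a_nB_n$ is $I+\sum a_nB_n+O(q^{-2})$. Likewise, $\exp(\sum a_n\overline B_n)=I+\sum a_n\overline B_n+O(q^{-2})$. Split $\mathcal I_k^1$ into $q$ windows, use (3), and let $k$ and then $q$ tend to infinity. This gives
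$$\prod(I+a_nB_n)-\exp\Big(\sum a_n\overline B_n\Big)\longrightarrow0,\tag{4}$$
uniformly over the initial segments of $\mathcal I_k^1$. An incomplete last window contributes only $O(1/q)$.

Fix $i\le r$ and let $v=V_1\wedge\dots\wedge V_i$. Let $Q_k$ be the $i$th exterior power of the product over $\mathcal I^1_k$, divided by $\exp(\sum a_n(\lambda_{n,1}+\dots+\lambda_{n,i}))$. It is invertible. By (4), $Q_k$ is within $\varepsilon_k\to0$ of a symmetric map which fixes $v$ and, for large $k$, has norm at most $\vartheta=e^{-\gamma/2}$ on $v^\perp$.

For a non-zero orbit $y_{k+1}=Q_ky_k$, let $\alpha_k$ and $\beta_k$ be the norms of the components of $y_k$ along $v$ and in $v^\perp$. For $k$ at least some $k_0$, we have $4\varepsilon_k<1-\vartheta$ and
$$\alpha_{k+1}\ge\alpha_k-\varepsilon_k(\alpha_k+\beta_k),\qquad\beta_{k+1}\le\vartheta\beta_k+\varepsilon_k(\alpha_k+\beta_k).$$
If $\beta_k\le\alpha_k$ for some $k\ge k_0$, this inequality persists, $\beta_k/\alpha_k\to0$ and $\liminf\alpha_k^{1/k}\ge1$. Otherwise $y_k$ decays geometrically. The vectors $y_0$ with geometrically decaying orbits form a linear subspace. It is proper, since we may choose $y_{k_0}=v$. For $y_0$ outside this subspace, the direction of $y_k$ tends to that of $\pm v$. By (4), the same holds at intermediate times.

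A non-zero linear form evaluated at $x_1\wedge\dots\wedge x_i$ is a non-zero polynomial in $(x_1,\dots,x_i)$, so it vanishes only on a null set. Hence, for almost every start and every $i\le r$, the span of $X_n^1,\dots,X_n^i$ tends to the span of $V_1,\dots,V_i$. Thus $X_n^i$ approaches $\{V_i,-V_i\}$. The sign settles because $X_{n+1}^i-X_n^i=O(a_n)$. ■

The second lemma is the main estimate.

**Lemma 4.** *Suppose H1 holds. Let $N(\cdot)\ge0$ be a measurable function with $P(N(Z)>y)\le p/y$ for all $y>0$. Let $\Lambda_n\uparrow\infty$ satisfy (2) and $\Lambda_n\ge E[\min(N(Z),n)]$. Let $f_n=f_n(Z_1,\dots,Z_n)$ be bounded real functions. Suppose that, for a constant $c$, replacing one argument $z$ by $\tilde z$ changes $f_n$ by at most*
$$c\min(1,N(z)/n)+c\min(1,N(\tilde z)/n).$$
*Then, for every $q$, $F_k=\sum_{n\in\mathcal I_k^q}a_n(f_n-E[f_n])\to0$ a.s.*

**Proof.** By scaling, take $c=1/2$. Write $N=N(Z)$. Fix $\varepsilon>0$ and a window $\mathcal I=\mathcal I_k^q$ with $k$ large, so that its steps sum to at most 2. Set
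$$\kappa=\min\Big(\frac14,\frac{\varepsilon}{192p}\Big),\qquad b=\frac{\kappa}{\max_{n\in\mathcal I}na_n},\qquad \phi_{i,m}(x)=\sum_{n\in\mathcal I,\ i\le n\le m}a_n\min(1,x/n),$$
and $\phi_i=\phi_{i,\infty}$.

*Part 1: exponential moment.* The increments $d_i=E[F_k|Z_1,\dots,Z_i]-E[F_k|Z_1,\dots,Z_{i-1}]$ satisfy
$$|d_i|\le\tfrac12\phi_i(N(Z_i))+\tfrac12E[\phi_i(N)].$$
The function $\psi(y)=e^y-1-y$ is convex, increases on $[0,\infty)$, and satisfies $\psi(y)\le\psi(|y|)$. Therefore $E[e^{\pm bd_i}|Z_1,\dots,Z_{i-1}]\le1+E[\psi(b\phi_i(N))]$, and
$$E[\cosh(bF_k)]\le e^{\Psi},\qquad\Psi=\sum_iE[\psi(b\phi_i(N))].\tag{5}$$

*Part 2: bound on $\Psi$.* Fix $x\ge0$ and put $\xi_m=\min(1,x/m)$. For $n\le m$ we have $\min(1,x/n)\le(m\xi_m/n)^{1/2}$, and $ba_n\le\kappa/n$ on $\mathcal I$. Hence, for $i\le m$,
$$b\phi_{i,m}(x)\le3\kappa(m\xi_m/i)^{1/2}\quad\text{and}\quad b\phi_{i,m}(x)\le\tfrac14\big(1+\log(m/i)\big).$$
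Since $\psi'(y)\le ye^y$ and $\sum_{i\le m}i^{-3/4}\le4m^{1/4}$,
$$\sum_{i\le m}\psi'(b\phi_{i,m}(x))\le12e^{1/4}\kappa\, m\,\xi_m^{1/2}\le16\kappa\, m\,\xi_m^{1/2}.$$
Telescoping in $m$ gives $\psi(b\phi_i(x))\le\sum_{m\in\mathcal I,\,m\ge i}ba_m\xi_m\psi'(b\phi_{i,m}(x))$. Summing over $i$, we obtain
$$\Psi\le16\kappa b\sum_{m\in\mathcal I}ma_mc_m,\qquad c_m=E\big[\min(1,N/m)^{3/2}\big].$$
The tail bound on $N$ gives $c_m\le3p/m$. Consequently
$$\Psi\le96p\kappa b\le b\varepsilon/2\qquad\text{and}\qquad\Psi\le\sum_{m\in\mathcal I}c_m .\tag{6}$$

*Part 3: summation over the windows.* Let $n_k=\min\mathcal I^q_k$ and $u_k=\min(1,\sum_{m\in\mathcal I_k^q}c_m)$. By (2), $b\varepsilon/2\ge2\log\Lambda_{n_k}$ for large $k$. Using (5), (6) and $e^\Psi-1\le\min(1,\Psi)e^\Psi$, we get
$$P(|F_k|>\varepsilon)\le\frac{e^\Psi-1}{\cosh(b\varepsilon)-1}\le4u_ke^{-b\varepsilon/2}\le\frac{4u_k}{\Lambda_{n_k}^2}.$$
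Since $\sum_{m\le n}\min(1,x/m)^{3/2}\le3\min(x,n)$, we have $s_k:=u_0+\dots+u_k\le3\Lambda_{n_k}+1$. Finally, $u_k/s_k^2\le1/s_{k-1}-1/s_k$ is summable. The Borel–Cantelli lemma concludes the proof. ■

The third lemma controls the normalization. For $g=(g_J)$ with $g_J\ge0$, define $\Phi_g(S)$ like $\Phi(S)$, with $g_J+\operatorname{tr}_JS$ in place of $\operatorname{tr}_JS$. We put $0/0=0$.

**Lemma 5.** *1) For non-negative symmetric matrices $S$ and $T$,*
$$\|\Phi_g(S+T)-\Phi_g(S)\|\le(2p+1)\sum_J\frac{\operatorname{tr}_JT}{g_J+\operatorname{tr}_J(S+T)},\tag{7}$$
$$\|\Phi_g(S)-\Phi(S)\|\le2p\sum_J\frac{g_J}{g_J+\operatorname{tr}_JS}.\tag{8}$$

*2) Under H3, a.s. $n\|\overline Z_{n,J}-\theta_J\|^2/\operatorname{tr}_JS_n\to0$ for every $J$. Consequently $nD(C_n)D(S_n)^{-1}\to I$ and $B_n-\Phi(S_n)\to0$ a.s.*

**Proof.** 1) Increasing the normalizing diagonal from $D$ to $\tilde D$ replaces the normalized matrix $H$ by $RHR$, where $R=(D\tilde D^{-1})^{1/2}$. We have $\|RHR-H\|\le2p\max_j(1-D_{jj}/\tilde D_{jj})$. Coordinates with $\tilde D_{jj}=0$ can be ignored, as their rows vanish. This gives (8). For (7), add the norm of $\tilde D^{-1/2}T\tilde D^{-1/2}$, which is at most its trace.

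2) If $E[W_J]<\infty$, use the strong law. Otherwise $\operatorname{tr}_JS_n/n\to\infty$. Separating the terms with $\|Z_{k,J}-\theta_J\|\le K$ and applying the Cauchy–Schwarz inequality to the others gives
$$\limsup_n\frac{\sqrt n\,\|\overline Z_{n,J}-\theta_J\|}{(\operatorname{tr}_JS_n)^{1/2}}\le P(W_J>K^2)^{1/2}.$$
Let $K\to\infty$. The consequences follow from $S_n=nC_n+n(\overline Z_n-\theta)(\overline Z_n-\theta)'$ and (7) with $g=0$. ■

**Proof of Theorem 2**

By Lemma 3, H2 and Fubini's theorem, it suffices to prove (3) a.s. With finite variance, $B_n$ converges a.s. and in mean, and (3) follows from H4. Suppose then that $E\|Z\|^2=\infty$, so that $\Lambda_n\to\infty$, and take $\theta=0$ by translation.

*Part 1: regularization.* Let $\ell_J$ and $L_J$ be the functions associated with $W_J$, and put $N(z)=\max_J\ell_J(\|z_J\|^2)$. By Lemma 1, $N$ and $\Lambda_n$ satisfy the hypotheses of Lemma 4.

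Fix $\eta\in(0,1)$. For large $n$, choose $g_J=g_J(n)>0$ with $\ell_J(g_J)=\eta n$. Since $\ell_J$ and $L_J$ are non-decreasing,
$$\frac{x}{g_J+x}\le\min\Big(1,\frac x{g_J}\Big)\le\frac1\eta\min\Big(1,\frac{\ell_J(x)}n\Big),\qquad x\ge0.$$
Let $\Gamma_n=\sum_Jg_J/(g_J+\operatorname{tr}_JS_n)$. Removing an observation $z$ changes $\Gamma_n$ by at most $\sum_J\|z_J\|^2/(g_J+\|z_J\|^2)$. By (7), it changes $\Phi_g(S_n)$ by at most $2p+1$ times this amount. Lemma 4 therefore applies to $\Gamma_n$ and to each entry of $\Phi_g(S_n)$.

*Part 2: size of the regularization.* For fixed $J$, the variables $\xi_k=\min(1,\|Z_{k,J}\|^2/g_J)$ have mean $1/(\eta n)$. By independence and exchangeability,
$$\frac{n+1}{\eta n}\,E\Big[\frac1{1+\xi_1+\dots+\xi_n}\Big]\le(n+1)E\Big[\frac{\xi_{n+1}}{\xi_1+\dots+\xi_{n+1}}\Big]\le1 .$$
Hence $E[\Gamma_n]\le p\eta$.

*Part 3: conclusion.* By (8) and Parts 1 and 2, a.s.
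$$\limsup_k\Big\|\sum_{n\in\mathcal I_k^q}a_n\big(\Phi(S_n)-E[\Phi(S_n)]\big)\Big\|\le2p\limsup_k\sum_{n\in\mathcal I_k^q}a_n\big(\Gamma_n+E[\Gamma_n]\big)\le\frac{4p^2\eta}q .$$
Let $\eta\to0$ along a sequence. By Lemma 5 and bounded convergence, $B_n-\Phi(S_n)\to0$ a.s. and in mean. With H4, this proves (3). The last assertion of the theorem follows from $\Lambda_n\le p(1+\log n)$. ■

## 3 Application to sequential principal component analysis of an elliptical data stream

In this section the metric is the normed metric or the trace metric, and we assume:

(H5) $Z=\theta+\rho AU$, where $U$ is uniform on the unit sphere, $\rho\ge0$ is independent of $U$, $\Sigma=AA'$ is positive definite, and $E[\rho^2]=\infty$.

This implies H3. From now on, $\ell$, $L$ and $N$ refer to $W=\rho^2$. We write
$$Z_k=\theta+\rho_kAU_k,\qquad W_k=\rho_k^2,\qquad\Theta_n=W_1+\dots+W_n,\qquad\Lambda_n^*=\Lambda_n(\rho^2).$$

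### 3.1 Identification of the axes

**Proposition 6.** *Under H5, assumption H4 holds in each of the following cases.*

*1) The metric is the trace metric and the $r$ largest eigenvalues of $\Sigma$ are simple. The $V_j$ are the eigenvectors of $\Sigma$.*

*2) The metric is the normed metric, $x\mapsto E[\rho^21_{\rho^2\le x}]$ is slowly varying, and the $r$ largest eigenvalues of the correlation matrix $\Phi(\Sigma)$ are simple. The $V_j$ are the eigenvectors of $\Phi(\Sigma)$.*

**Proof.** By Lemma 5, we may replace $E[B_n]$ by $E[\Phi(S_n)]$. Condition on the radii and, when $\Theta_n>0$, put $\pi_k=W_k/\Theta_n$.

1) We adapt the symmetry argument used for spatial signs [8]. Work in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_p$ and $A$ diagonal. Sign symmetry shows that $\overline B_n=E[\Phi(S_n)]$ is diagonal. For $i<j$,
$$\Phi(S_n)_{ii}-\Phi(S_n)_{jj}=\sum_{k\le n}\frac{\sigma_ix_k-\sigma_jy_k}{\sigma_ix_k+\sigma_jy_k+d_k},\qquad x_k=\pi_k(U_k^i)^2,\quad y_k=\pi_k(U_k^j)^2 .$$
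Here $d_k\ge\sigma_p(1-\pi_k)$ is unchanged when $U_k^i$ and $U_k^j$ are exchanged, and the denominators are at most $\sigma_1$. The average of the $k$th term and its exchanged version is
$$\frac{(\sigma_i-\sigma_j)\,[2(\sigma_i+\sigma_j)x_ky_k+d_k(x_k+y_k)]}{2(\sigma_ix_k+\sigma_jy_k+d_k)(\sigma_iy_k+\sigma_jx_k+d_k)}\ge\frac{(\sigma_i-\sigma_j)\sigma_p}{2\sigma_1^2}\big[4x_ky_k+(1-\pi_k)(x_k+y_k)\big].$$
The last bracket has conditional mean $\frac{4\pi_k^2}{p(p+2)}+\frac{2\pi_k(1-\pi_k)}p\ge\frac{4\pi_k}{p(p+2)}$. Summing over $k$ gives
$$\lambda_{n,i}-\lambda_{n,j}\ge\frac{2\sigma_p(\sigma_i-\sigma_j)}{p(p+2)\sigma_1^2}\,P(\rho>0).$$

2) O'Brien [11] proved that, for i.i.d. non-negative variables with slowly varying truncated mean, the ratio of the maximum to the sum tends to 0 in probability. Given the radii, $S_n/\Theta_n=\sum\pi_kAU_kU_k'A'$ has mean $\Sigma/p$, and its entries have variance $O(\max_k\pi_k)$. Hence $\Phi(S_n)\to\Phi(\Sigma)$ in probability and in mean. ■

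### 3.2 Use of all observations with uniform weights: the lower bound

Let $h_n=\min_{k\le n}ka_k$.

**Theorem 7.** *Suppose H5 holds.*

*1) Almost surely, $\Phi(zz')$ is a limit point of $(B_n)$ for every $z$ with no zero coordinate. In particular, the first axis of batch PCA has no limit.*

*2) Suppose also that H1 holds, that $p\ge3$ if the metric is the normed metric, and that $\limsup h_n\log\Lambda_n^*>0$. Then a.s., for every initial vector, the process $X_n^1$ defined by (1) has no limit, even up to sign.*

The next lemma produces observations that dominate both the past and a long stretch of the future.

**Lemma 8.** *Let $\tau_n\ge n$ be integers and $y_n\ge\tau_n$ be real numbers, with $\sum_nP(N>Ky_n)=\infty$ for every $K\ge2$. Then a.s. there is a sequence $n_k\uparrow\infty$, determined by the radii, along which*
$$W_n\to\infty\qquad\text{and}\qquad\frac{y_n}{\tau_n}\cdot\frac{\Theta_{\tau_n}-W_n}{W_n}\to0 .$$

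**Proof.** Fix $\delta\in(0,1)$, $n_0$ and $K\ge2$. Let $\sigma$ be the first $n\ge n_0$ with $\ell(W_n)>Ky_n$. It is a.s. finite by the Borel–Cantelli lemma.

Given $\sigma=n$ and $W_n=x$, the other $W_i$ are independent. Each has the law of $W$, or this law conditioned on $\ell(W)\le Ky_i$, which is stochastically smaller. Apply Lemma 1, 2) at the level $x^*=\delta x\tau_n/y_n\le x$. The conditional probability that $\Theta_{\tau_n}-W_n\ge x^*$ is at most
$$\frac{\tau_nL(x^*)}{x^*}\le\frac{y_n}{\delta\,\ell(x)}\le\frac1{\delta K}.$$
Let $K\to\infty$. Almost surely, some $n\ge n_0$ has $\ell(W_n)>n$ and makes the ratio in the statement less than $\delta$. Take for $n_k$ the first such index after $n_{k-1}$, with $\delta=1/(k+1)$. ■

**Proof of Theorem 7**

*Part 1: periods of domination.* Suppose Lemma 8 applies with $y_n=\tau_n$. Given the radii, the $U_{n_k}$ are i.i.d. uniform, so they are a.s. dense in the sphere. Let $z=Au$ have no zero coordinate, with $\|u\|=1$. Along a subsequence on which $U_{n_k}\to u$, we have $S_m/W_{n_k}\to zz'$ uniformly in $m\in[n_k,\tau_{n_k}]$. The map $\Phi$ is scale invariant and continuous at $zz'$. By Lemma 5, along this subsequence,
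$$\max_{n_k\le m\le\tau_{n_k}}\|B_m-ss'\|\longrightarrow0,\qquad ss'=\Phi(zz').\tag{9}$$
Here $s=z/\|z\|$ for the trace metric, and $s$ is the vector of signs of $z$ for the normed metric. Since $E[N]=\infty$, the choice $\tau_n=n$ is allowed. This proves 1).

*Part 2: length of the periods.* Choose $\varepsilon>0$ such that $h_m\log\Lambda_m^*\ge2\varepsilon$ for infinitely many $m$. Let $\tau_n$ be the first $j\ge n$ with $a_n+\dots+a_j\ge\varepsilon$. If $j\le m$ and $n\le je^{-\varepsilon/h_m}$, then
$$a_n+\dots+a_j\ge h_m\log(j/n)\ge\varepsilon,$$
so $\tau_n\le j$. Taking $j=\lceil\min(N,m)/K\rceil-1$, we see that the number of $n$ with $K\tau_n<N$ is at least $e^{-\varepsilon/h_m}\min(N,m)/K-2$. Therefore, for infinitely many $m$,
$$\sum_nP(N>K\tau_n)\ge\frac{e^{-\varepsilon/h_m}\Lambda_m^*}K-2\ge\frac{(\Lambda_m^*)^{1/2}}K-2 .$$
The series diverges for every $K$, so (9) holds for this sequence $(\tau_n)$.

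*Part 3: divergence.* Write $X_m=X_m^1$. We have
$$X_{m+1}-X_m=a_m\big(B_mX_m-(X_m'B_mX_m)X_m\big)+O(a_m^2).$$
The increments tend to 0, so convergence up to sign implies convergence. Suppose $X_m\to x$. Sum over the periods in (9), on which the sum of the steps tends to $\varepsilon$. In the limit,
$$(s'x)\,s-(s'x)^2x=0 .$$
Thus every $s$ occurring in (9) is parallel or orthogonal to $x$.

For the trace metric, these $s$ are dense in the sphere, a contradiction. For the normed metric, they are all the sign vectors. They span $\mathbb R^p$, so one of them is not orthogonal to $x$ and must be parallel to it. Changing one of its signs gives a vector that is neither parallel nor orthogonal to $x$, because $p\ge3$. This is again a contradiction. ■

The two theorems meet.

**Corollary 9.** *Suppose H1, H2, H4 and H5 hold, with $p\ge3$ for the normed metric, and suppose $na_n$ is eventually monotone.*

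*1) If $na_n\log\Lambda_n^*\to0$, then a.s. $X_n^i$ converges to $V_i$ or $-V_i$ for $i\le r$. However, a.s. there is no $\beta>0$ such that the angle between the axes of $X_n^1$ and $V_1$ is $O(n^{-\beta})$.*

*2) Otherwise, a.s. $X_n^1$ has no limit.*

**Proof.** 1) Write $W_J=\|A\|^2\rho^2\xi_J$, where $\xi_J\in[0,1]$ is independent of $\rho$ and has positive mean. Since $\min(1,\xi y)\ge\xi\min(1,y)$, we have $\ell_J(\|A\|^2x)\le\ell(x)/E[\xi_J]$. Hence $\ell_J(W_J)\le N/E[\xi_J]$ and $\Lambda_n=O(\Lambda_n^*)$, so Theorem 2 applies.

Moreover $na_n\to0$, so $t_n=o(\log n)$. The product of the first $n-1$ matrices $I+a_kB_k$ has singular values in $[1,e^{pt_n}]$. It therefore multiplies the sine of any angle by at least $e^{-2pt_n}=n^{-o(1)}$. For a given stream, at most one initial axis can thus converge at a polynomial rate. By H2, that axis is chosen with probability 0.

2) By monotonicity, either $\inf na_n>0$ or $h_n=na_n$ for large $n$. In both cases Theorem 7 applies. ■

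### 3.3 Use of the current observation with a weight of its own

The processes of [4], Sections 3.1 and 3.2, with one observation per step, replace $B_n$ in (1), for $n\ge2$, by
$$B_n^w=M_{n-1}^{1/2}\Big(w\big(Z_n^cZ_n^{c\,\prime}-\overline Z{}^c_{n-1}\overline Z{}^{c\,\prime}_{n-1}\big)+(1-w)C_{n-1}\Big)M_{n-1}^{1/2}.\tag{10}$$
Here $0<w\le1$, and the superscript $c$ denotes subtraction of a fixed vector $z_0$. If the vector to be normalized vanishes, we leave the process unchanged.

**Theorem 10.** *Suppose H1 and H5 hold and that, for every $K\ge2$,*
$$\sum_nP\big(N>K\max(n,1/a_n)\big)=\infty .\tag{11}$$
*Then a.s., for every initial vector, the process $X_n^1$ driven by (10) has no limit, even up to sign.*

**Proof.**

*Part 1: large rank-one steps.* Lemma 5, applied with centre $z_0$, shows that $M_{n-1}^{1/2}\overline Z{}_{n-1}^c\to0$ a.s. Hence
$$a_nB_n^w=\zeta_n\zeta_n'+o(1),\qquad\zeta_n=(wa_n)^{1/2}M_{n-1}^{1/2}Z_n^c .$$
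Apply Lemma 8 with $\tau_n=n$ and $y_n=\max(n,1/a_n)$. Along $(n_k)$, we have $na_nW_n/\Theta_{n-1}\to\infty$ and $Z_n^c/\rho_n=AU_n+o(1)$. Since $\operatorname{tr}_JC_{n-1}\le\|A\|^2\Theta_{n-1}/(n-1)$, it follows that $\|\zeta_{n_k}\|\to\infty$.

*Part 2: their directions are dense.* Condition on the radii and let $H_k=D(S_{n_k-1})/\Theta_{n_k-1}$. Each diagonal entry of $H_k$ is a weighted average of i.i.d. copies of $\|(AU)_J\|^2$, and is at most $\|A\|^2$. If it is below $\delta$, the copies below $2\delta$ carry at least half of the weight. By Markov's inequality, this has probability at most $2P(\|(AU)_J\|^2\le2\delta)$, which tends to 0 with $\delta$ uniformly in $k$. By Fatou's lemma, a.s. there is $\delta>0$ such that $H_k\ge\delta I$ infinitely often.

Given $U_1,\dots,U_{n_k-1}$ with $H_k\ge\delta I$, the direction of $H_k^{-1/2}AU_{n_k}$ falls in a given open cap with probability bounded below. By the conditional Borel–Cantelli lemma, every cap of a countable base is visited infinitely often along such indices. By Lemma 5, $M_{n_k-1}^{1/2}$ is a scalar multiple of $(I+o(1))H_k^{-1/2}$. So every unit vector is a limit point of $\zeta_{n_k}/\|\zeta_{n_k}\|$.

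*Part 3: divergence.* Suppose $X_n^1$ tends to $x$ up to sign. Choose a unit vector $e$ that is neither parallel nor orthogonal to $x$, and a subsequence of $(n_k)$ along which $\zeta_n/\|\zeta_n\|\to e$. Along it, $X_{n+1}^1$ is proportional to $X_n^1+(\zeta_n'X_n^1)\zeta_n+o(1)$, so it tends to $e$ up to sign. This is a contradiction. ■

### 3.4 Examples

For large $x$ and $y=\ell(x)$, we have $yP(N>y)=xP(\rho^2>x)/L(x)$. A Student law with $\nu$ degrees of freedom satisfies $P(\rho^2>x)\sim cx^{-\nu/2}$. Under the assumptions of Corollary 9, integration gives the following thresholds.

| Law | $P(N>y)\sim$ | $\Lambda_n^*\sim$ | (1) converges if and only if |
|---|---|---|---|
| Student, $\nu=2$ | $1/(y\log y)$ | $\log\log n$ | $na_n\log\log\log n\to0$ |
| $P(\rho^2>x)\sim x^{-1}e^{\sqrt{\log x}}$ | $1/(2y\sqrt{\log y})$ | $\sqrt{\log n}$ | $na_n\log\log n\to0$ |
| Student, $0<\nu<2$ | $(1-\nu/2)/y$ | $(1-\nu/2)\log n$ | $na_n\log\log n\to0$ |

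When the relevant eigenvalues are simple, Proposition 6 supplies H4 for all three laws with the trace metric, and for the first two with the normed metric. Three consequences follow.

a) The condition $a_n=o(1/(n\log\log n))$ of Theorem 2 cannot be weakened to $O(1/(n\log\log n))$. The second law is a counterexample, although it has all moments of order below 2 and its batch PCA is consistent in probability.

b) Take the Student law with $\nu=2$ and $a_n=1/(n\log\log n)$ for $n\ge3$. Process (1) converges a.s. to the principal axes. Batch PCA diverges a.s., by Theorem 7. So do the processes (10) for every $w>0$, because the terms of (11) are of order $1/(n\log n\log\log n)$.

c) For $\nu<2$, which includes the Cauchy law, (11) reads $\sum\min(a_n,1/n)=\infty$. This holds for all steps satisfying H1 with $na_n$ eventually monotone. No such steps make (10) converge, whereas (1) with the trace metric converges for $a_n=1/(n\log n)$.

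## 4 Conclusion

Under H1–H4, the process that gives uniform weights to all observations needs no moment assumption, provided that $a_n=o(1/(n\log\log n))$. For elliptical laws with infinite variance and $na_n$ monotone, the exact condition is $na_n\log\Lambda_n^*\to0$, with $p\ge3$ for the normed metric. Infinite variance therefore leaves almost sure convergence possible, but it excludes both the usual steps $c/n^\alpha$ and polynomial rates.

Monnez and Skiredj observed experimentally that processes using all past observations perform best. On Student streams, Section 3.4 establishes a strict separation in favour of uniform weights. We have not proved necessity outside the elliptical family. For the normed metric, we have verified H4 with infinite variance only in the slowly varying elliptical case.

## References

[1] Benzécri JP. Approximation stochastique dans une algèbre normée non commutative. Bull. Soc. Math. France. 1969; 97: 225-241.

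[2] Krasulina TP. Method of stochastic approximation in the determination of the largest eigenvalue of the mathematical expectation of random matrices. Automation and Remote Control. 1970; 2: 215-221.

[3] Oja E, Karhunen J. On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix. J. Math. Anal. Appl. 1985; 106: 69-84.

[4] Monnez JM, Skiredj A. Convergence of a normed eigenvector stochastic approximation process and application to online principal component analysis of a data stream. Preprint.

[5] Monnez JM, Skiredj A. Widening the scope of an eigenvector stochastic approximation process and application to streaming PCA and related methods. J. Multivariate Anal. 2021; 182: 104694.

[6] Jain P, Jin C, Kakade SM, Netrapalli P, Sidford A. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. arXiv:1602.06929. 2016.

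[7] Gu A, Kumar S, Tian K, Yang C. Gap-free streaming PCA beyond rank-one updates: near-optimal rates and applications to differential privacy. arXiv:2609.26508. 2026.

[8] Marden JI. Some robust estimates of principal components. Statist. Probab. Lett. 1999; 43: 349-359.

[9] Han F, Liu H. ECA: high-dimensional elliptical component analysis in non-Gaussian distributions. J. Amer. Statist. Assoc. 2018; 113: 252-268.

[10] Pham T, Rinaldo A, Sarkar P. Streaming PCA: averaging from a geometric perspective. arXiv:2609.23332. 2026.

[11] O'Brien GL. A limit theorem for sample maxima and heavy branches in Galton–Watson trees. J. Appl. Probab. 1980; 17: 539-545.

[12] Erickson KB. The strong law of large numbers when the mean is undefined. Trans. Amer. Math. Soc. 1973; 185: 371-381.

[13] Berkes I, Csáki E. A universal result in almost sure central limit theory. Stochastic Process. Appl. 2001; 94: 105-134.

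[14] Hörmann S. Critical behavior in almost sure central limit theory. J. Theoret. Probab. 2007; 20: 613-636.

[15] Kushner HJ, Clark DS. Stochastic Approximation Methods for Constrained and Unconstrained Systems. Springer, New York. 1978.

[16] Coppel WA. Dichotomies in Stability Theory. Lecture Notes in Mathematics, 629, Springer, Berlin. 1978.
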